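# Polynomial-Time Black-Box Profiling of Masked Implementations, and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case side-channel evaluations give the evaluator the design of the target and the randomness of its countermeasures. Masure *et al.* (TCHES 2023) left open whether estimating a leakage model without such help can be computationally hard. We answer this question in both directions. We first show that profiling can be hard: if one-way functions exist, a single flip-flop that does not leak suffices. Our main result is that this hardness disappears when the state of the device is a low-degree function of its noise-free leakage. For such devices, we give a profiler that runs in polynomial time for any circuit depth and any masking order. It knows neither the circuit, the masks, the leakage function, nor the covariance of the Gaussian noise. It outputs a sampler for the noise-free traces, and a model whose perceived information is within $\varepsilon$ of the mutual information. For Boolean encodings, we also obtain an efficient distinguisher with small *relative* error. Black-box profiling can therefore be exponentially cheaper than the attack it prepares.

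**Keywords:** Profiled Attacks · Masking · Perceived Information · Computational Complexity

## 1 Introduction

The cost of a profiled attack seems to depend heavily on what the adversary knows. With the design and the masks, profiling is a regression. Without them, the traces follow a Gaussian mixture with exponentially many unlabeled components. A generic search for $d$ shares among $D$ time samples then examines about $D^d$ combinations. It is tempting to count this cost as security.

Masure, Cassiers, Hendrickx and Standaert [MCHS23] studied the statistical side of this argument. They bounded the number of traces needed by a learner that maximizes its training information, and concluded that profiling and attacking have comparable data complexities. This supports evaluation shortcuts such as those of [ABB+20]. Their bounds do not address the time needed to find the maximizer. They observed that a security claim based on profiling would require model estimation to be computationally hard, and left this as an open problem. We split it into two questions:

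1. Can a device leak its secret while no efficient profiler can model the leakage?
2. For which devices is black-box profiling provably efficient?

Regarding the first question, we show that one *silent* flip-flop defeats every efficient profiler under standard assumptions, even if all other bits leak independently.

Regarding the second question, we consider *visible* devices, whose state is a low-degree polynomial of their noise-free leakage. Our main theorem states that every visible device can be cloned from labeled traces in polynomial time. The exponent depends on the degree of the logic in one clock cycle and on the degrees of the leakage and its inverse. It does not depend on the depth of the circuit or on its masking order. Table 1 lists the results.

**Table 1:** Cost of black-box profiling for devices of size $n$.

| Device | Goal | Time, including traces | Result |
|---|---|---|---|
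| One silent flip-flop | Noticeable PI, or a trace sampler | Superpolynomial (one-way functions) | Thm. 1 |
| Encoder with a silent accumulator | Noticeable PI | Superpolynomial (LPN) | Thm. 2 |
| **Any visible device** | Trace sampler, $\mathsf{PI}\ge\mathsf{MI}-\varepsilon$ | $\mathrm{poly}(n,1/\varepsilon)$ | **Thm. 3** |
| Visible, with a Boolean encoding | $\mathsf{PI}\ge(1-\alpha)\mathsf{MI}$ | $\mathrm{poly}(n,1/\alpha)$ | Thm. 4 |

The main obstacle is depth. One can regress each cycle on the previous ones, but iterating such predictions multiplies the error at every step. Rounding to bits would stop this growth, yet the bits are hidden by an unknown leakage function and need not even be identifiable. We show how to round without finding them, using one Newton step in a norm computed from low-order moments.

### 1.1 Related Works

Profiling without masks has been approached with expectation-maximization [LP07], independent component analysis (ICA) [GOCX18] and scheme-aware networks [MCLS23]. Comparisons appear in [LM19, BDMS22]. These works give no polynomial-time guarantee for general circuits.

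The closest precedent for our dichotomy is due to Mossel and Roch [MR06]. They learn nonsingular hidden Markov models, and note after Kearns *et al.* [KMR+94] that singular ones encode noisy parities. Their running time is polynomial in the number of states, which is exponential in our setting. Our negative results adapt the reductions of [KMR+94] to physical leakage.

Arora *et al.* [AGMS12] learn linear images of *independent* bits under unknown Gaussian noise, and Goyal *et al.* [GVX14] treat underdetermined ICA. This corresponds to one cycle without logic. Jaffe *et al.* [JWC+18] recover the linear mixing of dependent bits under isotropic noise, in time that is exponential in general. Chen *et al.* [CLLZ22] learn certain smoothed constant-degree polynomial images of a Gaussian. When intermediate values are given in the clear, a circuit can be learned gate by gate (see, *e.g.*, [Mal24]). We know of no earlier polynomial-time algorithm for worst-case circuits of unbounded depth observed through an unknown mixing and unknown noise.

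Our tools also have antecedents. González-Sanz *et al.* [GMSS25] estimate algebraic sets from debiased moment matrices when the noise covariance is known. Lindsay [Lin89] identifies a common variance from moments, and Bréhard *et al.* [BJL19] recover annihilating differential operators from moments. Our norm is a regularized form of the one defining the Christoffel function [LP19]. Lemma 6 is a quantitative version of the classical extraction of atoms from moments [HL05].

## 2 Background

**Notations.** Bits take values in $\{\pm1\}$, so that XOR is a product. Information is measured in nats. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathrm{D}f$ for a Jacobian. We count arithmetic operations, and treat linear programs and symmetric eigenproblems as solved exactly. Inverse-polynomial accuracy suffices wherever they are used.

### 2.1 Information Theoretic Metrics

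Let $Z$ be a discrete target and $W$ an observation, with true joint law $\mathsf p$. The Perceived Information of a model $\mathsf m$ is
$$\mathsf{PI}(Z;W;\mathsf m)=\mathsf H(Z)+\mathbb E_{\mathsf p}\ln \mathsf m(Z\mid W).$$
The Mutual Information (MI) is its value for $\mathsf m=\mathsf p$. The Hypothetical Information (HI) is the mutual information of the law $\mathsf m$. A generative model defines $\mathsf m(z\mid w)$ by Bayes' rule.

### 2.2 Devices and Profilers

**Definition 1 (Device).** A $(k,n)$-*device*, where $k\ge1$ and $n\ge2$, takes a uniform bit string $X_0=Y$ as input and runs for $T$ cycles. In cycle $t$, it draws a string $R_t$ of $w_t\ge0$ fresh uniform bits, computes a state $X_t$, and emits a real vector $U_t$:
$$X_t=\big(R_t,\;G_t(X_{<t},R_t)\big),\qquad U_t=F_t(X_{\le t}).$$
We call $U=(U_1,\dots,U_T)$ the *signal*. The *trace* is $L=U+\Xi$, with independent noise $\Xi\sim\mathcal N(0,\Sigma)$. We require the following.

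- The components of $G_t$ are Boolean functions of real degree at most $k$, such as gates of fan-in $k$.
- $F_t$ is a polynomial map of degree at most $k$ with coefficients in $[-n,n]$.
- The total numbers of cycles, bits and time samples are at most $n$. The eigenvalues of $\Sigma$ lie in $[1/n,n]$.
- In each cycle, either $w_t\le k$, or $U_t$ is an affine function of $R_t$ for every reachable $X_{<t}$.

The last condition only concerns the cycle in which a random bit first appears. It allows a serial random source feeding an arbitrary on-chip generator. It also allows any number of masks to be loaded in parallel with additive leakage.

A *black-box profiler* receives $k$, $n$, the division of the trace into cycles, and $N$ independent pairs $(Y,L)$. It receives nothing else. Profiling traces cover the computation from the known input onwards, including its encoding. The attack may be confined to a smaller window.

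## 3 Limitations of Black-Box Profiling

We say that a device has *one silent flip-flop* if every state contains a bit $h_t$ that is read only in cycle $t+1$ and does not enter the signal. Every other bit $x$ of $X_1,\dots,X_T$ leaks in its own sample as $\gamma_x x$, with amplitude $\gamma_x\ge1$ and independent standard Gaussian noise.

In this section, $\kappa$ is a security parameter and traces are quantized to polynomially many bits. Probabilities include the choice of the device, whose design is secret. The proofs are in Appendix A.

**Theorem 1.** *Assume that one-way functions exist. There is an efficiently samplable family of $(3,\mathrm{poly}(\kappa))$-devices, with a one-bit input and one silent flip-flop, such that $\mathsf{MI}(Y;L)=\ln2-o(1)$. For every constant $c>0$, a polynomial-time profiler has negligible probability of outputting either*

1. *a circuit evaluating a discriminative model with $\mathsf{PI}\ge\kappa^{-c}$, or*
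2. *a circuit sampling a law within total variation $1/4$ of the law of $(Y,L)$.*

These devices are artificial, but the same phenomenon occurs for Boolean masking with dummy randomness. Consider an encoder that draws bits $r_1,\dots,r_\kappa$. An accumulator starts at $Y$ and absorbs the bits indexed by a secret uniform set $\mathcal I$. It is then copied to the last share $x_0=Y\prod_{i\in\mathcal I}r_i$. The $r_i$ leak with amplitude $\kappa$, and $x_0$ leaks with amplitude $(\ln\kappa)^{1/4}$.

The Learning Parity with Noise (LPN) assumption with rate $\nu$ states that polynomially many pairs $(r,\,e\prod_{i\in\mathcal I}r_i)$, with $r$ uniform and $\Pr(e=-1)=\nu$, are computationally indistinguishable from uniform pairs.

**Theorem 2.** *Assume LPN with rate $\kappa^{-a}$ for some $0<a<1$. If the accumulator of this encoder is silent, then $\mathsf{MI}(Y;L)=\ln2-o(1)$, and a polynomial-time profiler achieves item 1 of Theorem 1 with negligible probability.*

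## 4 Introducing Visible Devices

### 4.1 Definition and Rationale

Both constructions keep a value out of the signal. We now exclude this.

**Definition 2 (Visibility).** A $(k,n)$-device is *visible* if there are polynomial maps $H_t$, of degree at most $k$ and with coefficients in $[-n,n]$, such that $X_t=H_t(Y,U_1,\dots,U_t)$ in every execution.

The profiler does not know $H_t$. The definition concerns the noise-free signal, so a noisy attack window can still carry exponentially little information. After a polynomial increase of $n$, it covers the following leakages.

- **Independent leakage.** Each bit has its own sample, with amplitude at least $1/n$. The devices of Section 3 become visible when their flip-flop leaks in this way.
- **Linear leakage** [SLP05]. We have $U=AX+b$, where $A$ is block lower triangular and has a block lower triangular left inverse with entries in $[-n,n]$. This allows crosstalk and memory effects.
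- **Templates on words.** Each cycle handles a word of constant size $w$, whose $2^w$ mean leakages are at distance at least $1/n$ from one another. Lagrange interpolation gives $H_t$, of degree less than $2^w$. A single sample with unequal bit weights can suffice, but the exact Hamming weight is not injective and is excluded.

### 4.2 Cloning in Polynomial Time

**Theorem 3 (Main).** *Fix $k$, and let $\varepsilon,\delta\in(0,1)$. There is a black-box profiler that uses $\mathrm{poly}(n,1/\varepsilon,1/\delta)$ traces and time. It outputs a matrix $\widehat\Sigma$ and a randomized polynomial-time map $y\mapsto\widehat U$, called the clone. For every visible $(k,n)$-device, the following holds with probability at least $1-\delta$.*

1. *We have $\|\widehat\Sigma-\Sigma\|\le\varepsilon$. The clone and the device, run on the same uniform input $Y$, can be coupled so that $\mathbb E\|\widehat U-U\|^2\le\varepsilon$.*
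2. *The law $\mathsf p$ of $(Y,L)$ and the law $\mathsf m$ of $(Y,\widehat U+\mathcal N(0,\widehat\Sigma))$ satisfy $\mathsf D_{\mathsf{KL}}(\mathsf p\,\|\,\mathsf m)\le\varepsilon$.*

The profiler is described in Section 5 and analyzed in Appendix B. One run serves all targets and all attack windows.

**Corollary 1.** *For every function $Z$ of $Y$ and every function $W$ of $L$,*
$$\mathsf{PI}(Z;W;\mathsf m)\ge\mathsf{MI}(Z;W)-\varepsilon.$$

*Proof.* The gap is the expected divergence between $\mathsf p(\cdot\mid W)$ and $\mathsf m(\cdot\mid W)$. By the chain rule, it is at most the divergence between the two laws of $(Z,W)$. By data processing, the latter is at most $\mathsf D_{\mathsf{KL}}(\mathsf p\,\|\,\mathsf m)$. □

The model is efficiently samplable, but its posterior may be expensive to compute. This is unavoidable even with full knowledge of the device, since $W$ could contain a public-key encryption of $Z$. Section 6 treats a case with an efficient posterior.

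When each mask bit has a fixed waveform, the clone also gives control over the masks.

**Corollary 2.** *Assume in addition that $U_t=b_t(X_{<t})+A_tR_t$ for fixed matrices $A_t$. The clone can then be made a deterministic function $\widehat U(y,r)$. For some fixed signed permutation $\pi$ of the mask bits $R=(R_1,\dots,R_T)$, Theorem 3 holds with the coupling $\widehat U=\widehat U(Y,\pi R)$.*

For these devices, a black-box adversary can simulate an open sample with known masks, up to the names and polarities of the mask bits.

## 5 Construction of the Profiler

We write $a\lesssim b$ if $a\le n^cb$ for a constant $c$ that depends only on $k$. All such constants below are computable, so the algorithm may use them.

A polynomial map in $\lesssim1$ variables is *tame* if its degree is bounded in terms of $k$ and its coefficients are $\lesssim1$ in absolute value. Averages of tame maps are tame. So are the results of a bounded number of sums, products, compositions and derivatives. On a ball of radius $\lesssim1$ about the origin, a tame map has values and Lipschitz constant $\lesssim1$.

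We prepend the input to the signal and the trace, setting $U_0=L_0=Y$ and $F_0=H_0=\mathrm{id}$, and we pad $\Sigma$ with zeros. Let $\mathcal U_t$ be the support of $U_{\le t}$. Set $s=3k^2$, and let $\phi(z)$ be the vector of all monomials in $z$ of degree at most $s$.

The traces are only used to estimate the moments of $L$ up to a degree that depends on $k$. **Throughout, we assume that these estimates have error at most $\tau\le1$.** We write $\widehat{\mathbb E}$ for expectations computed from estimated moments.

### 5.1 Removing the Noise

We first express algebraically that the signal is digital.

**Lemma 1 (Restoring maps).** *For each $t$ and $1\le j\le s$, there is a tame map $\rho_j$ of degree at most $(2j+1)k^2$ that fixes every point of $\mathcal U_t$, and whose partial derivatives of orders $1,\dots,j$ vanish there. In particular, $g=\mathrm{id}-\rho_1$ has degree at most $s$ and satisfies*
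$$g(u)=0,\qquad \mathrm Dg(u)=I\qquad\text{for all }u\in\mathcal U_t.\tag{1}$$

*Proof.* Let $c_j(z)=\int_0^z(1-x^2)^j\,dx\big/\int_0^1(1-x^2)^j\,dx$. This polynomial fixes $\pm1$, and its first $j$ derivatives vanish there. Put $F=(F_0,\dots,F_t)$, $H=(H_0,\dots,H_t)$ and $\rho_j=F\circ c_j\circ H$, where $c_j$ acts on each coordinate. For $u\in\mathcal U_t$, the vector $H(u)$ is Boolean and $F(H(u))=u$. Hence $\rho_j(u+e)=u+O(\|e\|^{j+1})$. □

The profiler never computes these maps. Their existence is enough to separate the signal from the noise.

**Lemma 2.** *In polynomial time, one can estimate $\Sigma$, and all moments of $U$ up to any prescribed degree depending only on $k$, with error $\lesssim\tau$.*

### 5.2 Predicting the Next Cycle

Next, we learn the conditional moments of a cycle and turn them into a sampler.

**Lemma 3.** *For each $t$ and each multi-index $|\alpha|\le2s+2$, one can compute in polynomial time a tame polynomial $\widehat\mu_{t,\alpha}$ such that*
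$$\mathbb E\Big(\widehat\mu_{t,\alpha}(U_{<t})-\mathbb E[U_t^\alpha\mid U_{<t}]\Big)^2\lesssim\tau.$$

**Lemma 4.** *Fix $u\in\mathcal U_{t-1}$ and condition on $U_{<t}=u$. Given only the moments of $U_t$ up to degree $2s+2$, each within $\zeta$, a polynomial-time algorithm draws a vector $V_t$ with the following property. It can be coupled with $U_t$ so that $\|V_t-U_t\|\lesssim\zeta^{2/3}$, except with probability $\lesssim\zeta^{1/3}$.*

### 5.3 Restoring the Signal

Iterating Lemma 4 alone would quickly destroy all accuracy. One could try to project onto the polynomial equations satisfied by the signal. However, rare events in the circuit create equations that almost hold, so no spectral gap separates the true equations from the others. The next lemma needs no such gap.

**Lemma 5 (Correction).** *For each $t$, one can construct a polynomial-time map $C_t$ with the following property. There are a radius $r_0\gtrsim1$ and a function $\Delta_t\ge0$, with $\mathbb E\,\Delta_t(U_{\le t})^2\lesssim\tau$, such that*
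$$\|C_t(v)-u\|\lesssim\Delta_t(u)+\|v-u\|^2$$
*whenever $u\in\mathcal U_t$ and $\|v-u\|\le r_0$.*

**The overall picture.** On input $y$, the clone sets $V^{(0)}=y$. For $t=1,\dots,T$, it performs three steps.

1. Evaluate the polynomials $\widehat\mu_{t,\alpha}$ at $V^{(t-1)}$.
2. Draw $V_t$ from these values by Lemma 4. If that algorithm cannot complete, set $V_t=0$.
3. Apply $C_t$ to the whole prefix $(V^{(t-1)},V_t)$. Let $V^{(t)}$ be the projection of the result onto a centered ball of radius $\lesssim1$ containing $\mathcal U_t$.

The output $\widehat U$ consists of blocks $1,\dots,T$ of $V^{(T)}$. Up to polynomial factors, an error $\eta$ becomes $\eta^{2/3}$ in step 2 and $\eta^{4/3}$ in step 3. It therefore does not grow with $t$.

## 6 Case Study: Boolean Encodings

An additive error is of limited use when the MI is exponentially small. For Boolean encodings, the clone yields a relative error. Suppose that a known window $W$ of the trace consists of samples
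$$W_i=b_i+\sigma_i(\gamma_iB_i+\xi_i),\qquad i=1,\dots,q.$$
Here $B$ is a function of the execution and is uniform on $\{\pm1\}^q$, the noise terms $\xi_i$ are independent standard Gaussians, and $\gamma_i\ge1/n$. Suppose that an input bit satisfies $Y_1=\pm\prod_{i\in\mathcal I}B_i$. The set $\mathcal I$, the sign and all parameters are unknown.

**Theorem 4.** *Fix $k$, and let $\alpha,\delta\in(0,1)$. For a visible $(k,n)$-device with such a window, a black-box profiler achieves the following with probability at least $1-\delta$, using $\mathrm{poly}(n,1/\alpha,1/\delta)$ traces and time. It recovers $\mathcal I$ and outputs a model of $(Y_1,W)$, whose posterior is computable in linear time, such that*
$$\mathsf{PI}\ge(1-\alpha)\,\mathsf{MI},\qquad|\mathsf{HI}-\mathsf{MI}|\le\alpha\,\mathsf{MI}.$$

The proof, in Appendix C, applies the linear decoding analysis of white-box cryptography [GPRW20] to the noise-free clone.

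With $d=|\mathcal I|$ shares and bounded amplitudes, $\mathsf{MI}=2^{-\Omega(d)}$. Guessing $Y_1$ with constant advantage then takes $2^{\Omega(d)}$ independent observations of the window. Yet both a nearly optimal distinguisher and an estimate of the security level cost only polynomially many profiling traces.

The theorem also applies to the encoder of Theorem 2, as soon as its accumulator leaks during profiling with inverse-polynomial amplitude. The attack window has the same law in the easy case and in the hard case. Discarding the samples outside the points of interest can thus make an easy profiling problem intractable.

## 7 Concluding Remarks

Model estimation can be computationally hard. For visible devices, however, the cost of obtaining an accurate generative model stays polynomial, whatever the masking order and however secret the design. Within Definition 1, a claim that this cost is superpolynomial must therefore rest on a failure of visibility.

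Our guarantees are asymptotic. The exponents are large, and we do not propose the algorithm as a practical tool. We assume aligned traces and Gaussian noise independent of the data. We also do not classify all non-visible devices: Section 3 only shows that visibility cannot be dropped, even for one bit. Exact Hamming weight leakage and jitter are natural next cases.

## A Proofs of Section 3

*Proof of Theorem 1.* One-way functions imply pseudorandom functions $f$ from $\kappa$ bits to one bit [GGM86, HILL99]. Take a fan-in-two circuit for $f$, of fixed topology, in which the key bits are constant gates. The device proceeds as follows, with at most one fresh bit per cycle.

- It draws $r\in\{\pm1\}^\kappa$, which leaks with amplitude $\kappa$.
- For each gate in topological order, it creates $\kappa$ shares of the gate's value, each leaking with amplitude $1$. To do so, it clears the flip-flop $h$, draws $\kappa-1$ shares and XORs them into $h$. The gate's value is an $\mathbb F_2$-polynomial of degree at most two in $r$ and in earlier shares. The device XORs it into $h$, one monomial per cycle, and copies $h$ to the last share.
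- It clears $h$ and accumulates $Y$ and the output shares. The result $z=Yf(r)$ is copied to a bit that leaks with amplitude $\kappa$.

Every update reads at most three bits. The signs of the samples reveal $r$ and $z$ except with negligible probability. Fano's inequality then gives $\mathsf{MI}=\ln2-o(1)$.

Given $(Y,r)$, the sharings are independent and uniform subject to their parities. Let $\varphi$ be the density of a uniform sign plus standard Gaussian noise. The leakage of one sharing has density
$$\prod_i\varphi(l_i)\cdot\Big(1\pm\prod_i\tanh l_i\Big).$$
Its total variation distance to $\varphi^{\otimes\kappa}$ is $\frac12(\mathbb E_\varphi|\tanh|)^\kappa=2^{-\Omega(\kappa)}$. Up to negligible error, labeled traces can thus be simulated with oracle access to $f$. We run the profiler on simulated traces, and use its output to distinguish $f$ from a random function.

For item 1, Jensen's inequality shows that $\mathsf{PI}\ge\kappa^{-c}$ implies $\mathbb E\,\mathsf m(Y\mid L)\ge\frac12+\frac12\kappa^{-c}$. Average $\mathsf m(Y\mid L)$ over $\lceil\kappa^{2c+1}\rceil$ fresh simulated traces, and accept if the average exceeds $\frac12+\frac14\kappa^{-c}$. By Hoeffding's inequality, a successful model is accepted with overwhelming probability. For a random function, the fresh labels are independent of the traces and of the model, up to the negligible event that two values of $r$ collide. Acceptance then has negligible probability.

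For item 2, draw $\kappa$ pairs from the sampler and decode $(Y,r,z)$ from each. Call a draw a hit if $r$ has not been queried before and the oracle confirms $z=Yf(r)$. For a successful sampler, each draw is a hit with conditional probability at least $3/4-o(1)$. For a random function, this probability is at most $1/2$. By Azuma's inequality, a threshold of $5\kappa/8$ hits separates the two cases with negligible error.

A non-negligible success probability in either item would thus contradict pseudorandomness. □

*Proof of Theorem 2.* Let $\gamma=(\ln\kappa)^{1/4}$ and $\nu=\kappa^{-a}$. The signs reveal $r$ and $x_0$ with probability $1-o(1)$, which gives the MI.

The magnitude $A$ of the sample of $x_0$ is independent of $x_0$. Given $A$, its sign is wrong with probability $p(A)=1/(1+e^{2\gamma A})$. The event $p(A)<\nu$ requires $A=\Omega((\ln\kappa)^{3/4})$. Its probability is $\exp(-\Omega((\ln\kappa)^{3/2}))$, which is negligible.

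Given a challenge pair $(r,b)$, draw $Y$ and $A$, and simulate the leakage of $r$. For the last sample, output $AYb$, with its sign flipped with probability $\max\{0,p(A)-\nu\}/(1-2\nu)$.

For an LPN pair, $Yb=x_0e$. Outside the negligible event above, the total flip probability is $p(A)$, as in a real trace. For a uniform pair, the trace is independent of $Y$. The test used for item 1 therefore turns a successful profiler into an LPN distinguisher. □

## B Proofs of Sections 4 and 5

### B.1 Removing the Noise

*Proof of Lemma 2.* For a polynomial $f$, define $\mathsf Sf(u)=\mathbb Ef(u+\Xi)$, so that $\mathbb Ef(L)=\mathbb E\,\mathsf Sf(U)$. We have $\mathsf S^{\pm1}=\exp(\pm\frac12\nabla^\top\Sigma\nabla)$, a finite series on each polynomial. Both operators preserve degree and tameness, and commute with derivatives. Gaussian integration by parts gives the operator identities
$$\mathsf S\,z_i\,\mathsf S^{-1}=z_i+(\Sigma\nabla)_i,\qquad\mathsf S^{-1}z_i\,\mathsf S=z_i-(\Sigma\nabla)_i.\tag{2}$$
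Let $\mathcal D$ be the span of the operators $z^\alpha\partial^\beta$ with $|\alpha|+|\beta|\le s$. By (2), conjugation by $\mathsf S^{\pm1}$ preserves $\mathcal D$.

**An identity for $\Sigma$.** Take $\rho_s$ and $g$ from Lemma 1 with $t=T$, and put $f_i=\mathsf S^{-1}(\rho_s)_i$. Let $P\in\mathcal D$, and let $q=P1$ be its value on the constant polynomial $1$.

The operator $\mathsf SP\mathsf S^{-1}$ has order at most $s$, and its coefficient of order zero is $\mathsf Sq$. The derivatives of $\rho_s$ of orders $1,\dots,s$ vanish on $\mathcal U_T$. Therefore
$$\mathsf S(Pf_i)(u)=\big(\mathsf SP\mathsf S^{-1}(\rho_s)_i\big)(u)=u_i\,\mathsf Sq(u)\qquad(u\in\mathcal U_T).$$
Taking expectations, writing $U_i=L_i-\Xi_i$ and integrating by parts, we get
$$\mathbb E[Pf_i(L)]=\mathbb E[U_i\,q(L)]=\mathbb E[L_i\,q(L)]-\big(\Sigma\,\mathbb E\nabla q(L)\big)_i.\tag{3}$$

**A linear program.** Fix a coordinate $j$, with unit vector $e_j$. Among the $P\in\mathcal D$ with coefficients in $[-n^c,n^c]$, minimize the largest of the residuals
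$$\big\|\widehat{\mathbb E}\,\nabla(P1)(L)-e_j\big\|_\infty,\qquad\big|\widehat{\mathbb E}\,(Pz^\alpha)(L)\big|\quad\text{for }|\alpha|\le(2s+1)k^2.$$
This is a linear program of polynomial size. On its feasible set, estimated and true residuals differ by $\lesssim\tau$.

By (2), the operator $P^*=\mathsf S^{-1}g_j\,\mathsf S$ is feasible for a suitable $c$. Its true residuals are zero. Indeed, (1) gives $\mathbb E[P^*f(L)]=\mathbb E[g_j(U)\,\mathsf Sf(U)]=0$ for every $f$, and $\mathbb E\nabla(P^*1)(L)=\mathbb E\nabla g_j(U)=e_j$.

The minimizer $P$ thus has true residuals $\lesssim\tau$. Each $f_i$ is tame and has degree at most $(2s+1)k^2$, so the left side of (3) is $\lesssim\tau$ in absolute value. Hence
$$\big\|\widehat{\mathbb E}[L\,q(L)]-\Sigma e_j\big\|\lesssim\tau.$$
Use these vectors as the columns of $\widehat\Sigma$, symmetrize, and reset the padding to zero.

Finally, $\mathbb E\,U^\alpha=\mathbb E(\mathsf S^{-1}z^\alpha)(L)$. The coefficients of $\mathsf S^{-1}z^\alpha$ are tame polynomials in the entries of $\Sigma$. Substituting the estimates gives an error $\lesssim\tau$. □

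### B.2 Predicting the Next Cycle

*Proof of Lemma 3.* By visibility, $X_{<t}=H(U_{<t})$ with $H=(H_0,\dots,H_{t-1})$. Since $R_t$ is independent of the past, $\mathbb E[U_t^\alpha\mid U_{<t}]=\mu(U_{<t})$ for the tame polynomial
$$\mu(u)=\mathbb E_r\,F_t\big(H(u),\,r,\,G_t(H(u),r)\big)^\alpha.$$
Let $d_0$ and $n^c$ be known bounds on its degree and coefficients. Among the polynomials $p$ obeying these bounds, minimize
$$\max_{|\beta|\le d_0}\Big|\widehat{\mathbb E}\big[(U_t^\alpha-p(U_{<t}))\,U_{<t}^\beta\big]\Big|,$$
using the moments from Lemma 2. This is again a linear program. The true residuals of $\mu$ vanish, so those of the minimizer $p$ are $\lesssim\tau$. Expanding the tame polynomial $\mu-p$ in monomials gives
$$\mathbb E(\mu-p)^2=\mathbb E[(U_t^\alpha-p)(\mu-p)]\lesssim\tau.\qquad\square$$

For Lemma 4, we need to recover atoms from moments.

**Lemma 6.** *Let $\nu=\sum_{j=1}^J\omega_j\delta_{z_j}$ be a positive measure on $\mathbb R^D$, with $J,D,\|z_j\|,\omega_j,1/\omega_j\lesssim1$. Suppose there are tame polynomials $p_j$ of degree at most $s$ with $p_j(z_i)=\mathbf 1_{i=j}$. Given the moments of $\nu$ up to degree $2s+1$ within $\zeta$, a polynomial-time algorithm recovers $J$, and the atoms up to order within $\lesssim\zeta^{2/3}$, except with probability $\lesssim\zeta^{1/3}$.*

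*Proof.* We may assume $\zeta\le n^{-c}$ for a large constant $c$, since otherwise the probability bound is void. The $p_j$ are Lipschitz, so distinct atoms are at distance $\gtrsim1$.

Let $Q$ have columns $\sqrt{\omega_j}\,\phi(z_j)$. The matrices
$$M_0=QQ^\top,\qquad M_i=Q\,\mathrm{diag}(z_{1,i},\dots,z_{J,i})\,Q^\top\quad(1\le i\le D)$$
consist of moments, so they are known within $\lesssim\zeta$. The coefficient vectors of the $p_j/\sqrt{\omega_j}$ form a left inverse of $Q$. Hence $Q$ has rank $J$, and the nonzero eigenvalues of $M_0$ exceed a known $\lambda\gtrsim1$.

Let $\chi$ be the continuous function that is zero for $x\le0$, linear on $[0,\lambda]$, and equal to $x^{-1/2}$ for $x\ge\lambda$. Its Lipschitz constant is $\lesssim1$. The same constant applies to symmetric matrices in Frobenius norm, because for $A,B$ with eigenpairs $(a_i,x_i)$ and $(b_j,y_j)$,
$$\|\chi(A)-\chi(B)\|_F^2=\sum_{i,j}(\chi(a_i)-\chi(b_j))^2\langle x_i,y_j\rangle^2.$$
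Thus the matrices $N_i=\chi(M_0)M_i\chi(M_0)$ are known within $\lesssim\zeta$. The columns $v_j$ of $\chi(M_0)Q$ are orthonormal, and
$$N_0=\sum_jv_jv_j^\top,\qquad N_i=\sum_jz_{j,i}\,v_jv_j^\top.$$
Rounding the estimated trace of $N_0$ gives $J$.

Draw $\theta$ uniformly in $[-1,1]^{D+1}$. The matrix $\sum_{i\ge0}\theta_iN_i$ has eigenvalue $\langle\theta,(1,z_j)\rangle$ on $v_j$, and vanishes on the orthogonal complement of the $v_j$. For any $a\ne0$, we have $\Pr(|\langle\theta,a\rangle|\le x)\le x/\|a\|_\infty$. So, except with probability $\lesssim\zeta^{1/3}$, these $J$ eigenvalues are $\zeta^{1/3}$-separated from each other and from zero.

By the Davis–Kahan theorem [DK70], a symmetric perturbation of norm $e\le\Gamma/4$ moves the unit eigenvector of a simple eigenvalue with gap $\Gamma$ by $O(e/\Gamma)$, up to sign. The $J$ estimated eigenvectors of largest absolute eigenvalue are therefore within $\lesssim\zeta^{2/3}$ of the $\pm v_j$. We conclude with $z_{j,i}=v_j^\top N_iv_j$. □

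*Proof of Lemma 4.* Again assume $\zeta\le n^{-c}$. Write $w=w_t$. Let $h_i(z)$ be the component of $H_t(u,z)$ that returns the $i$-th fresh bit. It is tame and has degree at most $k$.

**Identifying the case.** If $w\le k$, the matrix $\mathbb E\,\phi(U_t)\phi(U_t)^\top$ has rank at most $2^k$. If $w>k$, the products of subsets of $h_1,\dots,h_{k+1}$ are $2^{k+1}$ tame polynomials of degree at most $s$, orthonormal under the law of $U_t$. The matrix then has $2^{k+1}$ eigenvalues $\gtrsim1$. A threshold on the estimated spectrum distinguishes the two cases.

**The case $w\le k$.** The vector $U_t$ is uniform on $2^w$ points. The polynomials $\prod_i(1+r_ih_i)/2$, for $r\in\{\pm1\}^w$, interpolate them. Apply Lemma 6 and output a uniformly chosen recovered point. Couple it with the matching true point.

**The affine case.** Here $U_t=b+\sum_ir_ia_i$ for uniform signs $r_i$, and $b$ is the mean. Flipping $r_i$ changes $h_i$ by $2$, so $\|a_i\|\gtrsim1$. Consider the measure
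$$\nu=\sum_i\|a_i\|^2(\delta_{a_i}+\delta_{-a_i}).$$
For even $j\ge2$, the cumulant tensor of order $j$ of $U_t$ is $\kappa_j\sum_ia_i^{\otimes j}$, where $\kappa_j$ is the cumulant of a uniform sign. We have $\kappa_j\ne0$, since no odd Taylor coefficient of $\tanh=(\ln\cosh)'$ vanishes.

The odd moments of $\nu$ are zero. Its moment tensor of even order $j$ is $2/\kappa_{j+2}$ times a partial trace of the cumulant tensor of order $j+2$. Cumulants are tame polynomials in moments, so we know the moments of $\nu$ up to degree $2s+1$ within $\lesssim\zeta$.

It remains to find interpolation polynomials. For $\sigma\in\{\pm1\}^w$, define
$$q_{j,\sigma}(z)=\tfrac12\Big(1+\sigma_j\,h_j\big(b-\textstyle\sum_l\sigma_la_l+2z\big)\Big).$$
At $z=\sigma_ia_i$, the argument of $h_j$ is the signal for the string $-\sigma$ with its $i$-th bit flipped. Hence $q_{j,\sigma}(\sigma_ia_i)=\mathbf 1_{i=j}$. Let $\sigma'$ agree with $\sigma$ only at position $j$. The tame polynomial
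$$q_{j,\sigma}(z)\;q_{j,\sigma'}(z)\;\tfrac12\Big(1+\sigma_j\frac{\langle z,a_j\rangle}{\|a_j\|^2}\Big)$$
equals $1$ at $\sigma_ja_j$ and $0$ at the other $2w-1$ atoms. Its degree is at most $2k+1\le s$.

Lemma 6 now recovers the points $\pm a_i$. They are $\gtrsim1$ apart, so we can group the estimates into opposite pairs and keep one vector $\widehat a_i$ from each. Output $\widehat b+\sum_ir'_i\widehat a_i$ for uniform signs $r'_i$, coupled with $r$ through the corresponding signed permutation.

In both cases, if the recovery fails, we draw $U_t$ independently. Its law is then correct whatever the outcome of the recovery. □

### B.3 Restoring the Signal

*Proof of Lemma 5.* Let $M=\mathbb E\,\phi(U_{\le t})\phi(U_{\le t})^\top$. Lemma 2 gives a symmetric estimate with $\|\widehat M-M\|\le\tau'$, where $\tau'=n^c\tau$. Put $K=\widehat M/\tau'+2I$, so that
$$M/\tau'+I\preceq K\preceq M/\tau'+3I.\tag{4}$$
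Define $\|z\|_*=(z^\top K^{-1}z)^{1/2}\le\|z\|$ and $\Delta_t(u)=\|\phi(u)\|_*$. The left inequality in (4) gives
$$\mathbb E\,\Delta_t(U_{\le t})^2=\mathrm{Tr}(K^{-1}M)\le\tau'\dim\phi\lesssim\tau.$$

Write the components of $g$ as $g_i=a_i^\top\phi$. By (1), $a_i^\top Ma_i=0$. The Cauchy–Schwarz inequality and the right inequality in (4) give, for every vector $z$,
$$|a_i^\top z|\le(a_i^\top Ka_i)^{1/2}\|z\|_*\le\sqrt3\,\|a_i\|\,\|z\|_*\lesssim\|z\|_*.\tag{5}$$

We define $C_t(v)=v+h$, where $h$ solves the least-squares problem
$$\min_h\ \|\phi(v)+\mathrm D\phi(v)\,h\|_*.$$
The solution is unique because $\phi$ contains all linear monomials.

Let $e=u-v$, with $\|e\|\le r_0\le1$. Taylor's formula gives
$$\|\phi(v)+\mathrm D\phi(v)\,e\|_*\lesssim\Delta_t(u)+\|e\|^2.$$
The minimizer $h$ obeys the same bound. By the triangle inequality, so does $\|\mathrm D\phi(v)(h-e)\|_*$. Applying (5) to this vector for every $i$ yields
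$$\|\mathrm Dg(v)(h-e)\|\lesssim\Delta_t(u)+\|e\|^2.$$
By (1) and tameness, $\|\mathrm Dg(v)-I\|\le1/2$ for a suitable $r_0\gtrsim1$. Since $h-e=C_t(v)-u$, the lemma follows. □

### B.4 Putting All Together

*Proof of Theorem 3.* Set $\eta=(\varepsilon/n^c)^3$ for a large constant $c$, and $\tau=\eta^3$. There are $\lesssim1$ moments to estimate, each of variance $\lesssim1$. By Chebyshev's inequality, $N\lesssim1/(\delta\tau^2)$ traces give them all within $\tau$, with probability at least $1-\delta$. Fix such estimates.

We couple the clone and the device cycle by cycle, and maintain the invariant
$$\|V^{(t)}-U_{\le t}\|\le\eta.\tag{6}$$
It holds for $t=0$. Suppose it holds for $t-1$, and consider three events.

- **(a)** All the regression errors of Lemma 3 at $U_{<t}$ are at most $\eta$. By Markov's inequality, this fails with unconditional probability $\lesssim\tau/\eta^2=\eta$. When it holds, the Lipschitz bound on $\widehat\mu_{t,\alpha}$ shows that step 1 returns the conditional moments within $\zeta\lesssim\eta$.
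- **(b)** The coupling of Lemma 4 gives $\|V_t-U_t\|\lesssim\eta^{2/3}$. Given any past satisfying (6) and (a), this fails with probability $\lesssim\eta^{1/3}$.
- **(c)** $\Delta_t(U_{\le t})\le\eta^{4/3}$. This fails with unconditional probability $\lesssim\tau/\eta^{8/3}=\eta^{1/3}$.

After a failure, we let the two processes continue independently. Each process always follows its own transition law, so this is a valid coupling.

If the three events hold, the input of $C_t$ is within $\lesssim\eta^{2/3}$ of $U_{\le t}$. This is less than $r_0$ when $c$ is large. The projection does not increase the distance to $U_{\le t}$, so Lemma 5 gives
$$\|V^{(t)}-U_{\le t}\|\le n^{c_1}\eta^{4/3}.$$
The constant $c_1$ depends only on $k$, and not on $t$ or $c$. For $c\ge c_1$, this restores (6).

A union bound over the $T\le n$ cycles shows that (6) holds at $t=T$, except with probability $\lesssim\eta^{1/3}$. Both $U$ and $\widehat U$ always have norm $\lesssim1$. Hence $\mathbb E\|\widehat U-U\|^2\lesssim\eta^{1/3}=\varepsilon/n^c$. Together with Lemma 2, this proves item 1 for large $c$.

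For item 2, remove the padding and note that $\widehat\Sigma\succeq I/(2n)$. Reveal the coupled triple $(Y,U,\widehat U)$ in both experiments. Data processing and the formula for the divergence between Gaussians give
$$\mathsf D_{\mathsf{KL}}(\mathsf p\,\|\,\mathsf m)\le\mathbb E\,\mathsf D_{\mathsf{KL}}\big(\mathcal N(U,\Sigma)\,\|\,\mathcal N(\widehat U,\widehat\Sigma)\big)\lesssim\mathbb E\|\widehat U-U\|^2+\|\widehat\Sigma-\Sigma\|^2.$$
This is at most $\varepsilon$ for large $c$. All the matrices and linear programs have polynomial size, which gives the running time. □

*Proof of Corollary 2.* The affine procedure of Lemma 4 is now valid in every cycle, whatever $w_t$. Run the clone once on a uniform input with this procedure, and store the recovered vectors as the columns of matrices $\widehat A_t$. Except with probability $\lesssim\eta^{1/3}$, there are signed permutation matrices $\pi_t$ with $\|\widehat A_t\pi_t-A_t\|\lesssim\eta^{2/3}$ for all $t$. Decreasing $\eta$ polynomially absorbs this probability into $\delta$.

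In later runs, replace step 2 by $V_t=\widehat b+\widehat A_tr_t$, where $\widehat b$ is the conditional mean from step 1. For $r_t=\pi_tR_t$, the bound in (b) follows from (6) and (a). The rest of the proof is unchanged. □

## C Proofs of Section 6

*Proof of Theorem 4.* We have $\mathbb EW_i=b_i$ and $\mathrm{Var}\,W_i=\sigma_i^2(1+\gamma_i^2)$, and $\sigma_i^2$ is an entry of $\Sigma$. Theorem 3 and the empirical moments thus give $b_i$, $\sigma_i$ and $\gamma_i$ to any inverse-polynomial accuracy.

**Recovering the shares.** The two signal levels of sample $i$ are $\gtrsim1$ apart. Under the coupling of Theorem 3, thresholding the clone at $\widehat b_i$ returns the vector $B$, except with probability $\lesssim\varepsilon$.

Run the clone on $q+1+\lceil\log_2(3/\delta)\rceil$ independent uniform inputs. For an inverse-polynomial $\varepsilon$, all the decoded vectors are correct except with probability $\delta/3$. The true vectors are uniform, so they affinely span $\mathbb F_2^q$ except with probability $\delta/3$. Gaussian elimination then returns $\mathcal I$ and the sign, which we take to be positive by symmetry. We allot the remaining $\delta/3$ to the estimation. The model is the law of Section 6 with the estimated parameters.

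**A relative perturbation bound.** Indices now range over $\mathcal I$. Let
$$\lambda_i=\gamma_i(W_i-b_i)/\sigma_i,\qquad\Theta(\lambda)=\operatorname{artanh}\prod_i\tanh\lambda_i.$$
Since $B$ is uniform, the $\lambda_i$ are independent, and $\mathsf p(y\mid W)=e^{y\Theta}/(2\cosh\Theta)$.

Write $\|\cdot\|_2$ for the $L^2$ norm, and put $\nu_i=\|\tanh\lambda_i\|_2$ and $\nu=\prod_i\nu_i$. We have $|\lambda_i|\ge\gamma_i^2$ with probability at least $1/2$, so $\nu_i\gtrsim1$. Moreover,
$$|\partial_i\Theta|=\frac{1-\tanh^2\lambda_i}{1-\prod_j\tanh^2\lambda_j}\prod_{j\ne i}|\tanh\lambda_j|\le\prod_{j\ne i}|\tanh\lambda_j|.$$

Let $\lambda'$ be such that the pairs $(\lambda_i,\lambda'_i)$ are independent and $\|\lambda_i-\lambda'_i\|_2\le\beta$, where $\beta=\alpha\min_j\nu_j/(8q)$. On the segment from $\lambda$ to $\lambda'$, the $j$-th factor above is at most $|\tanh\lambda_j|+|\lambda_j-\lambda'_j|$. Integrating along the segment and using independence gives
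$$\|\Theta(\lambda)-\Theta(\lambda')\|_2\le\sum_i\beta\prod_{j\ne i}(\nu_j+\beta)\le\frac\alpha8e^{\alpha/8}\nu\le\frac{\alpha\nu}4.\tag{7}$$
The required accuracy $\beta$ is inverse polynomial, even when $\nu$ is exponentially small.

**The information metrics.** Let $\psi(x)=x\tanh x-\ln\cosh x$, which is the divergence from uniform of a bit with mean $\tanh x$. Then $\mathsf{MI}=\mathbb E\psi(\Theta(\lambda))$. Pinsker's inequality and the $\chi^2$ bound give $\frac12\tanh^2\le\psi\le\tanh^2$. Therefore
$$\nu^2/2\le\mathsf{MI}\le\nu^2.$$

For the PI, take $\lambda'_i=\widehat\gamma_i(W_i-\widehat b_i)/\widehat\sigma_i$. The divergence between the two posteriors is a Bregman divergence of $\ln\cosh$, whose second derivative is at most $1$. By (7),
$$\mathsf{MI}-\mathsf{PI}\le\tfrac12(\alpha\nu/4)^2\le\alpha\,\mathsf{MI}.$$

For the HI, take $\lambda'_i=\widehat\gamma_i(\widehat\gamma_iB_i+\xi_i)$, so that $\mathsf{HI}=\mathbb E\psi(\Theta(\lambda'))$. We have $|\psi'(x)|=|x|/\cosh^2x\le|\tanh x|$ and $|\psi''|\le2$. Taylor's formula, the Cauchy–Schwarz inequality and (7) give
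$$|\mathsf{HI}-\mathsf{MI}|\le\nu\cdot\frac{\alpha\nu}4+\Big(\frac{\alpha\nu}4\Big)^2\le\alpha\,\mathsf{MI}.\qquad\square$$
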